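\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\len}{\operatorname{len}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Provably Tight Bounds on the Advantage of Embeddings in Hyperbolic Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical data is embedded in hyperbolic spaces because negative curvature lowers distortion. We determine how large this gain can be. If an $N$-point metric embeds with distortion $c$ in a hyperbolic space of any dimension and curvature, then it embeds in Euclidean space with distortion $O(c+\sqrt{c\log\log N})$. The bound is attained for every $c\le\log\log N$, already by embeddings in the Poincar\'e disk, and beyond this threshold curvature gains only a constant factor. In particular, one Euclidean semidefinite program computes a hyperbolic embedding of distortion $O(c+\sqrt{c\log\log N})$, where $c$ is the optimum. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves this guarantee by more than a constant factor for any $c\ge(\log\log N)^{1/3}$. For incomplete and noisy distance measurements, the best polynomial-time approximation ratio is $\Theta(\sqrt{\log\log N})$. We also show that $N$ points in any mixed-curvature product space have Euclidean distortion $O(\sqrt{\log\log N})$. The main tool is a rounding procedure on trees that freezes fine structure in many small stages.
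\end{abstract}

\section{Introduction}
Learning in hyperbolic spaces starts with an embedding of the data~\cite{nickel,sala}. The usual argument for this choice compares two results on trees. Every tree fits in the Poincar\'e disk with distortion arbitrarily close to one~\cite{sarkar}, whereas the Euclidean distortion of binary trees is unbounded~\cite{bourgain}. Pan, Chien, Tabaghi, Peng and Milenkovic~\cite{pan} motivate their classifiers in this way. They take the embedding as given, and move the learning problem to a tangent space where convex methods apply.

The comparison leaves two issues open. First, it concerns exact trees, while real data is only roughly hierarchical and is often embedded in hundreds of dimensions. Second, it does not say how to find a good embedding. Optimal Euclidean embeddings are computed by semidefinite programming (SDP)~\cite{llr}, but the hyperbolic problem is nonconvex. We therefore ask: How much distortion can negative curvature save on arbitrary data, and how much of the saving can an efficient algorithm collect?

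We answer the first question up to a constant factor. Let $c_2(X)$ be the least Euclidean distortion of an $N$-point metric space $X$, and let $c_H(X)$ be its least distortion in hyperbolic spaces of all dimensions and curvatures. Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:main}
c_H\le c_2\le C\Big(c_H+\sqrt{c_H\log\log N}\Big)
\end{equation}
for an absolute constant $C$. Theorem~\ref{thm:sharp} shows that the bound is sharp. Thus the largest possible gain is a factor of order $\sqrt{\log\log N}$. It decays like $1/\sqrt{c_H}$ as the data departs from a hyperbolic configuration, and it is bounded once $c_H\ge\log\log N$.

Inequality~\eqref{eq:main} makes the Euclidean SDP an approximation algorithm for hyperbolic embedding. Theorem~\ref{thm:hard} shows that its guarantee is optimal in polynomial time for all $c_H\ge(\log\log N)^{1/3}$, unless $\mathrm P=\mathrm{NP}$. For smaller $c_H$ we prove that distortion below a fixed multiple of $c_H^2$ is out of reach, and we do not give a matching algorithm. When the input is an incomplete and noisy distance matrix, as in~\cite{hdm}, Theorem~\ref{thm:partial} determines the optimal approximation ratio.

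The difficulty in~\eqref{eq:main} is that one cannot simply flatten the hyperbolic image of $X$. That multiplies two distortions and gives $c_H\sqrt{\log\log N}$ at best. Our Euclidean coordinates take their branching pattern from the hyperbolic image, and their magnitudes from the original metric. Each coordinate must also ignore most fine detail, or the contributions of different scales would add up. Discarding that detail in about $c_H$ stages produces the factor $\sqrt{c_H}$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} collects the geometry we need. Section~\ref{sec:main} proves~\eqref{eq:main} and its sharpness. Section~\ref{sec:hard} treats computation, and Section~\ref{sec:variants} treats product spaces and incomplete measurements. Two technical lemmas are proved in the Appendix.

\section{Relevance and Related Work}\label{sec:related}
Bourgain~\cite{bourgain} showed that binary trees on $N$ vertices need Euclidean distortion $\Omega(\sqrt{\log\log N})$. Matou\v{s}ek~\cite{matousek} proved a matching upper bound for all trees, and Linial, Magen and Saks~\cite{lms} obtained $O(\log\log N)$. A hyperbolic space of fixed dimension embeds in a finite product of trees~\cite{npss}, so its subsets satisfy Matou\v{s}ek's bound with a constant that depends on the dimension. The best dimension-free bound known to us is $O(\sqrt{\log N})$. It follows from the isometric embedding of hyperbolic spaces in $L_1$~\cite{robertson} and the theorem of Chang, Naor and Ren~\cite{cnr}. The case $c_H=1$ of~\eqref{eq:main} improves this exponentially. To our knowledge, the dependence on $c_H$ in~\eqref{eq:main} is new even when hyperbolic spaces are replaced by trees.

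Hyperbolic embeddings are commonly computed by gradient methods~\cite{nickel}, by combinatorial or spectral methods~\cite{sala}, or by semidefinite relaxation~\cite{hdm}. These methods do not come with a guarantee relative to the optimal distortion on general inputs. For embeddings into trees, B\u{a}doiu, Indyk and Sidiropoulos~\cite{bis} obtain distortion $(c\log N)^{O(\sqrt{\log\Delta})}$, where $c$ is the optimum and $\Delta$ is the aspect ratio. Chepoi et al.~\cite{chepoi} note that the tree problem is NP-hard to approximate within a small constant, and suggest that this may hold for every constant. Strong hardness is known for Euclidean targets of fixed dimension~\cite{ms}. Our hardness results allow any dimension, which is the setting where the Euclidean problem is easy.

Several ingredients of our proofs are borrowed. Decomposing a tree into paths and suppressing short pieces comes from~\cite{lms,matousek}. Tent functions along rays are used in~\cite{tessera}, and the two-term partitions of unity are of the kind used for Nagata dimension~\cite{ls}. Lemma~\ref{lma:fork} is a form of Bourgain's inequality, later studied as Markov convexity~\cite{lnp}, and we iterate it as is done for diamond graphs~\cite{nr}. The device of repeating a clause list until a monotone assignment stabilizes appears in hardness proofs for hypertree decompositions~\cite{gms}.

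\section{Review of Hyperbolic Spaces}\label{sec:prelim}
Table~\ref{tab:notation} lists the notation. We take $\log$ to base two and assume $N\ge16$. All implicit constants are absolute. A map $f$ from $(X,d)$ has \emph{distortion} at most $D$ if, for some $\lambda>0$, the distance between $f(x)$ and $f(y)$ always lies in $[\lambda d(x,y),D\lambda d(x,y)]$. Since $\lambda$ is free, we may fix the curvature to be $-1$.

\begin{table}[h]
\centering
\caption{Notation and Definitions.}\label{tab:notation}
\begin{tabular}{@{}cl@{}}
\toprule
Notation & Definition\\ \midrule
$d(x,y)$ & Input metric on $X$, with $|X|=N$\\
$|xy|$ & Hyperbolic distance\\
$c_2,\ c_H,\ c_T$ & Infimal distortion in Euclidean spaces,\\
 & hyperbolic spaces and weighted trees\\
$\clip(u)$ & $\min\{1,\max\{0,u\}\}$\\
$a\lesssim b$ & $a\le Cb$ for an absolute constant $C$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The Poincar\'e ball model.} The open unit ball $\mathbb B^n$ carries the length element $2\|dx\|/(1-\|x\|^2)$. The set $\{\|x\|\le1/2\}$ is convex in both geometries, and the identity map on it has distortion at most $4/3$. It contains the hyperbolic ball of radius one about the origin. Hence
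\begin{equation}\label{eq:local}
\text{hyperbolic diameter}\le1\ \Longrightarrow\ c_2\le4/3 .
\end{equation}
Shrinking a Euclidean configuration toward the origin shows that $c_H\le c_2$.

\textbf{The half-space model.} Here a point is $x=(\xi_x,s_x)\in\mathbb R^{n-1}\times\mathbb R$, and the metric is $ds^2+e^{-2s}\|d\xi\|^2$. Distances satisfy
\begin{equation}\label{eq:half}
\sinh^2\frac{|xy|}2=\sinh^2\frac{s_x-s_y}2+\frac{\|\xi_x-\xi_y\|^2}{4e^{s_x+s_y}} .
\end{equation}

\textbf{The hyperboloid model.} Here $x=(x_0,\bar x)$ with $x_0=\sqrt{1+\|\bar x\|^2}$, and $\cosh|xy|=x_0y_0-\ip{\bar x}{\bar y}$.

We use three known results. Weighted trees are regarded as continuous spaces in which each edge is an interval.

\begin{lemma}[\cite{sarkar}]\label{lma:sarkar}
For every $\varepsilon>0$, every finite subset of a weighted tree embeds in $\mathbb B^2$ with distortion at most $1+\varepsilon$.
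\end{lemma}

\begin{lemma}[Tree approximation~\cite{gromov}]\label{lma:gromov}
There is an absolute constant $C_0\ge1$ with the following property. For every set $X$ of $N$ points in a hyperbolic space of any dimension, there are a weighted tree $T$ and a map $g:X\to T$ such that
\[
|xy|-E\le d_T(gx,gy)\le|xy|,\qquad E=C_0\log N .
\]
\end{lemma}

\begin{lemma}[\cite{schoenberg}]\label{lma:gauss}
There is a map $\varphi$ from $\mathbb R^{n-1}$ to the unit sphere of a Hilbert space $\mathcal H$ with $\ip{\varphi(a)}{\varphi(b)}=e^{-\|a-b\|^2/2}$. In particular, $\varphi$ is $1$-Lipschitz.
\end{lemma}

\section{The Advantage of Hyperbolic Spaces}\label{sec:main}
\subsection{The Main Bound}
\begin{theorem}\label{thm:main}
Every $N$-point metric space $X$ satisfies
\[
c_2(X)\lesssim c_H(X)+\sqrt{c_H(X)\log\log N}.
\]
\end{theorem}

Put $k=\lfloor c_H(X)\rfloor+1$. After rescaling $d$, we may work under the following assumption.

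\begin{assumption}\label{asp}
The set $X$ lies in a hyperbolic space, $k$ is a positive integer, and for all $x,y\in X$,
\[
d(x,y)\le|xy|\le k\,d(x,y).
\]
\end{assumption}

We construct maps into Hilbert spaces for short, intermediate and long distances, and then take their direct sum. The scale $L$ is always a power of two.

\subsection{Short and Intermediate Distances}
In the hyperboloid model put $U_0(x)=x_0^{-1}\bigoplus_{j\ge0}(\bar x/x_0)^{\otimes j}$. Summing a geometric series gives $\ip{U_0(x)}{U_0(y)}=1/\cosh|xy|$. Since $1+t^2/2\le\cosh t\le e^{t^2/2}$,
\begin{equation}\label{eq:short}
\min\{d(x,y),1\}\lesssim\|U_0(x)-U_0(y)\|\le|xy| .
\end{equation}

\begin{lemma}\label{lma:middle}
Under Assumption~\ref{asp}, for every $L\ge1$ there is a map $U_L$ from $X$ to the sphere of radius $L$ in a Hilbert space such that:
\begin{enumerate}
\item[(a)] if $d(x,y)\ge8L$, then $\|U_L(x)-U_L(y)\|\gtrsim L$;
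\item[(b)] if $|xy|\le L/4$, then
\[
\|U_L(x)-U_L(y)\|\lesssim\sqrt k\,d(x,y)+e^{-L/2}|xy| .
\]
\end{enumerate}
\end{lemma}

\textbf{Proof.} For $x\in X$ and any point $z$ of the hyperbolic space, let $\hat d(x,z)=\inf_{v\in X}(d(x,v)+|vz|)$. This function is $1$-Lipschitz in $x$ for $d$, and $1$-Lipschitz in $z$ for the hyperbolic distance. The triangle inequality gives
\begin{equation}\label{eq:dhat}
\begin{gathered}
|xz|/k\le\hat d(x,z)\le|xz|,\\
d(x,y)\le\hat d(x,z)+\hat d(y,z).
\end{gathered}
\end{equation}
In the half-space model, let $x_\tau=(\xi_x,\tau)$ for $\tau\ge s_x$. This is a geodesic ray of unit speed. Put
\[
\kappa_x(\tau)=\max\{0,\,L-|\hat d(x,x_\tau)-2L|\},
\]
and $\kappa_x(\tau)=0$ for $\tau<s_x$. Define $\Phi_x\in L_2(\mathbb R;\mathcal H)$ and $U_L$ by
\[
\Phi_x(\tau)=\kappa_x(\tau)\,\varphi(e^{-\tau}\xi_x),\qquad U_L(x)=L\,\Phi_x/\|\Phi_x\| .
\]
By~\eqref{eq:dhat}, $\kappa_x$ is supported in $[s_x+L,s_x+3kL]$. The function $\hat d(x,x_\tau)$ is $1$-Lipschitz in $\tau$ and runs from $0$ to $\infty$. Hence $\|\Phi_x\|^2\ge\int_{-L}^L(L-|u|)^2du=2L^3/3$. Write $\rho(\tau)=e^{-\tau}\|\xi_x-\xi_y\|$, and note that $|x_\tau y_\tau|\le\rho(\tau)$.

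For (a), suppose that $\kappa_x(\tau)\kappa_y(\tau)>0$. Then~\eqref{eq:dhat} gives $8L\le6L+|x_\tau y_\tau|$, so $\rho(\tau)\ge2$. By Lemma~\ref{lma:gauss} and the Cauchy--Schwarz inequality, $\ip{\Phi_x}{\Phi_y}\le e^{-2}\|\Phi_x\|\|\Phi_y\|$, which proves (a).

For (b), let $s=\min\{s_x,s_y\}$. Equation~\eqref{eq:half} gives $|s_x-s_y|\le|xy|$ and $\|\xi_x-\xi_y\|\le|xy|e^{s+|xy|}$. Both tents vanish for $\tau<s+L$. For larger $\tau$ both rays are defined, and
\[
\|\Phi_x(\tau)-\Phi_y(\tau)\|\le d(x,y)+(1+L)\rho(\tau).
\]
The two supports have total length at most $6kL$, so
\[
\|\Phi_x-\Phi_y\|\le\sqrt{6kL}\,d(x,y)+2Le^{-3L/4}|xy| .
\]
Now use $\|U_L(x)-U_L(y)\|\le2L\|\Phi_x-\Phi_y\|/\|\Phi_x\|$. \hfill$\square$

\subsection{Long Distances}
We can afford Lemma~\ref{lma:middle} on $O(\log\log N)$ scales, which covers distances up to a multiple of $\log N$. The number of remaining scales is not bounded in terms of $N$. We will arrange that only a few of them affect any one pair.

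\textbf{Heavy paths.} Take $T$, $g$ and $E$ from Lemma~\ref{lma:gromov}, and prune $T$ so that it has at most $N$ leaves. If $T$ is a single point, all distances are at most $E$ and this subsection is not needed. Otherwise root $T$ at a leaf $o$. At each vertex, continue the incoming path toward a child with the most leaves below it, and start new paths toward the other children. This partitions $T$ into \emph{heavy paths}. The path $P$ hangs from its \emph{top} $o_P$. The top is not part of $P$, except that the first heavy path contains $o$.

Entering a new heavy path at least halves the number of leaves below. So each segment $[o,t]$ meets at most $m=1+\log N$ heavy paths. The \emph{entry distances} of $x\in X$ are the numbers $d_T(o_P,gx)$, where $P$ meets $[o,gx]$.

With orthonormal vectors $e_P$, put $H(x)=\sum_P\len([o,gx]\cap P)\,e_P$. Let $\mu(x,y)=\max_P\len([gx,gy]\cap P)$. The $P$th coordinate of $H(x)-H(y)$ has absolute value $\len([gx,gy]\cap P)$, so
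\begin{equation}\label{eq:heavy}
\mu(x,y)\le\|H(x)-H(y)\|\le|xy| .
\end{equation}

\textbf{Measuring the tree with the input metric.} Identify $x$ with $(d(x,z))_{z\in X}\in\ell_\infty^X$, so that $\|x-y\|_\infty=d(x,y)$. Define $\psi:T\to\ell_\infty^X$ by
\[
\psi(t)_z=\min_{v\in X}\big(d(z,v)+d_T(gv,t)\big).
\]
The map $\psi$ is $1$-Lipschitz, and
\begin{equation}\label{eq:psi}
\|\psi(gx)-x\|_\infty\le E,\qquad\|\psi(t)-x\|_\infty\ge\frac{d_T(gx,t)}k .
\end{equation}
The first bound follows from $d_T(gv,gx)\ge d(v,x)-E$. For the second, look at the coordinate $z=x$ and use $d(x,v)\ge d_T(gx,gv)/k$.

The next lemma is the main step. It moves the points slightly, at a constant Lipschitz cost, so that a pair stays separated only if few intermediate scales contain branching. Its proof is in the Appendix.

\begin{lemma}[Gradual rounding]\label{lma:round}
Let $\Lambda=200km^2$. For every $L\ge100E$ there is a map $p^L:X\to\ell_\infty^X$ such that, for all $x,y\in X$:
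\begin{enumerate}
\item[(a)] $\|p^L(x)-x\|_\infty\le L/50$;
\item[(b)] $\|p^L(x)-p^L(y)\|_\infty\le20\,d(x,y)$;
\item[(c)] if $p^L(x)\ne p^L(y)$, then the entry distances of $x$ that lie in $(\max\{E,|xy|\},L]$ are covered by $k+3$ intervals of the form $[a,2\Lambda a]$.
\end{enumerate}
\end{lemma}

\textbf{The map at scale $L$.} Fix $L\ge100E$. Mark the first heavy path and process the others from the root downward. Given $P$, let $Q$ be the last marked path meeting $[o,o_P]$. Mark $P$ if $\|\psi(o_P)-\psi(o_Q)\|_\infty\ge L$, and in that case write $P^-=Q$. For the first path, $P^-$ is a new symbol with its own basis vector. The \emph{cell} of $t\in T$ is the last marked path meeting $[o,t]$. If $P$ is the cell of $gx$, put
\begin{align*}
\alpha(x)&=\clip\big(3\|p^L(x)-\psi(o_P)\|_\infty/L-1\big),\\
V_L(x)&=L\big(\alpha(x)\,e_P+(1-\alpha(x))\,e_{P^-}\big).
\end{align*}
We use the finitely many scales with $100E\le L\le\max_{x,y}d(x,y)$.

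\begin{lemma}\label{lma:long}
For all distinct $x,y\in X$:
\begin{enumerate}
\item[(a)] if $d(x,y)\ge20L$, then either $\|V_L(x)-V_L(y)\|\ge L$ or $\mu(x,y)\ge d(x,y)/10$;
\item[(b)] $\sum_L\|V_L(x)-V_L(y)\|^2\lesssim|xy|^2+k\log(km)\,d(x,y)^2$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} Let $w$ be the lowest common ancestor of $gx$ and $gy$, and let $Q$ be its cell. Call a heavy path \emph{new for $x$} if it meets $[o,gx]$ but not $[o,w]$. Its top lies on $[w,gx]$. Paths that are new for $y$ are defined likewise.

For (a), suppose first that two marked paths are new for $x$. Then $V_L(x)$ and $V_L(y)$ are orthogonal and have norm at least $L/\sqrt2$, so we are done. The same holds for $y$.

Otherwise at most one marked path is new on each side. The tops of the new paths cut $[w,gx]$ into pieces of length at most $\mu=\mu(x,y)$. Under $\psi$, the tops that precede the marked one (all tops, if none is marked) lie within $L$ of $\psi(o_Q)$. The remaining tops lie within $L$ of the image of the marked top. Hence $\|\psi(w)-\psi(gx)\|_\infty\le3\mu+3L$. Adding the same bound for $y$ and using~\eqref{eq:psi} gives $d(x,y)\le6\mu+7L$. So $\mu\ge d(x,y)/10$.

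For (b), the scales $L<10|xy|$ contribute $O(|xy|^2)$ in total, because $\|V_L\|\le L$. Let $L\ge10|xy|$. For every $t\in[gx,gy]$,
\begin{equation}\label{eq:near}
\|p^L(x)-\psi(t)\|_\infty\le L/50+E+L/10<L/3,
\end{equation}
and the same holds for $y$.

Suppose that $gx$ and $gy$ have different cells. Consecutive marked tops are at tree distance at least $L$, so at most one marked path is new on each side. At least one such path $P$ exists, and $P^-=Q$. If the cell of $gx$ is new, then~\eqref{eq:near} gives $\alpha(x)=0$. If that cell is $Q$, then~\eqref{eq:near} with $t=o_P$ and the marking rule give $\alpha(x)=1$. In both cases $V_L(x)=Le_Q$. Likewise $V_L(y)=Le_Q$, and the scale contributes nothing.

Now suppose that both points have cell $P$. Lemma~\ref{lma:round}(b) gives $\|V_L(x)-V_L(y)\|\lesssim d(x,y)$. It remains to count the \emph{active} scales, meaning those $L\ge10|xy|$ with $V_L(x)\ne V_L(y)$.

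At an active scale $\alpha(x)\ne\alpha(y)$, so $p^L(x)\ne p^L(y)$. Both rounded points lie within $0.12L$ of $x$. Since the two values of $\alpha$ are not both $0$ and not both $1$,
\[
L/3-0.12L\le\|x-\psi(o_P)\|_\infty\le2L/3+0.12L .
\]
By~\eqref{eq:psi}, the entry distance $u=d_T(o_P,gx)$ lies in $[L/5,kL]$. In particular, $u>\max\{E,|xy|\}$.

Let $L^*$ be the largest active scale. For every active $L\le L^*/k$ we have $u\le L^*$, so Lemma~\ref{lma:round}(c) at scale $L^*$ applies to $u$. These scales therefore lie in $k+3$ intervals whose endpoints have ratio $10k\Lambda$. At most $1+\log k$ further scales lie in $(L^*/k,L^*]$. So there are $O(k\log(km))$ active scales. \hfill$\square$

\textbf{Proof of Theorem~\ref{thm:main}.} Define
\[
F=U_0\oplus\bigoplus_{1\le L\le500E}U_L\oplus H\oplus\bigoplus_{L\ge100E}V_L .
\]
Write $d=d(x,y)$. We first show that $\|F(x)-F(y)\|\gtrsim d$. For $d\le8$, use~\eqref{eq:short}. For $8\le d\le4000E$, use Lemma~\ref{lma:middle}(a) with $L\in(d/16,d/8]$. For $d\ge4000E$, use Lemma~\ref{lma:long}(a) with $L\in(d/40,d/20]$, together with~\eqref{eq:heavy}.

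For the upper bound, the maps $U_L$ with $L<4|xy|$ contribute $O(|xy|^2)$ to the squared distance. By Lemma~\ref{lma:middle}(b), the other maps $U_L$ contribute $O(|xy|^2+kd^2\log\log N)$. Add~\eqref{eq:short}, \eqref{eq:heavy} and Lemma~\ref{lma:long}(b). Since $|xy|\le kd$ and $k\log k\le k^2$, we obtain
\[
\|F(x)-F(y)\|^2\lesssim(k^2+k\log\log N)\,d^2 .
\]
The image of $F$ spans a Euclidean space, and $k\le2c_H(X)$. \hfill$\square$

\subsection{Sharpness}
When $c_H\ge\log\log N$, Theorem~\ref{thm:main} gives $c_2=\Theta(c_H)$ for every metric. At $c_H=1$ it is attained by binary trees~\cite{bourgain}. The next result covers the values in between.

\begin{theorem}\label{thm:sharp}
For all integers $k,J\ge2$ there is a metric space $Y_{k,J}$ with at most $2^{k(2^J+1)+1}$ points such that
\[
c_T(Y_{k,J})\le2k,\qquad c_2(Y_{k,J})\ge\sqrt{k(J-1)/24}.
\]
\end{theorem}

For $k\le\log\log N$ and $J=\lfloor\frac12\log\log N\rfloor$, this space has $N^{o(1)}$ points and Euclidean distortion $\Omega(\sqrt{k\log\log N})$. By Lemma~\ref{lma:sarkar}, its infimal distortion in $\mathbb B^2$ is at most $2k$.

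\textbf{Proof.} We start with an inequality for binary trees.

\begin{lemma}\label{lma:fork}
Let $B$ be the complete binary tree of depth $h=2^J$ with unit edges and root $a$. Let $f$ map its vertices to a Hilbert space without contracting any pair of vertices of equal depth at most $h/2$. Then some edge $uv$ satisfies
\[
\|f(u)-f(v)\|^2\ge\min_{z\text{ leaf}}\frac{\|f(z)-f(a)\|^2}{h^2}+\frac{J-1}8 .
\]
\end{lemma}

To prove the lemma, take a uniformly random root-to-leaf path and cut it into blocks of length $2^j$. Let $S_j$ be $4^{-j}$ times the mean squared increment of $f$ over a random block. If $u,v,w$ are the start, middle and end of a random block of length $2^{j+1}$, the parallelogram law gives
\[
S_j-S_{j+1}=4^{-j-1}\,\mathbb E\|f(u)-2f(v)+f(w)\|^2\ge0 .
\]
For $j\le J-2$, half of the blocks end at depth at most $h/2$. For such a block, two independent continuations from $v$ end at distance $2^{j+1}$ with probability $1/2$. So the variance of $f(w)$ given $v$ is at least $4^j$. Hence $S_j-S_{j+1}\ge1/8$. Summing gives $S_0\ge S_J+(J-1)/8$, which proves the lemma.

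We now build $Y=Y_{k,J}$. To \emph{expand} a directed edge $ab$ of length $s$, delete it and hang from $a$ a copy of $B$ with edge length $\varepsilon=(1-1/k)s/h$. Join every leaf to $b$ by a \emph{closing edge} of length $s/k$. Start from one edge of length one and expand it. Then expand all the new binary-tree edges, directed downward, and continue for $k$ generations in total. Closing edges are never expanded. Let $Y$ be the vertex set with the shortest-path metric $d$. It has $2+\sum_{i=1}^k(2^{h+1}-2)^i$ points, which is within the stated bound.

An expansion preserves distances between existing vertices. Every edge, directed away from the initial source, increases the distance from that source by its length. Consider two vertices of equal depth at most $h/2$ in a new copy of $B$. A simple path between them is either the tree path or visits $b$, and in the second case it has length at least $h\varepsilon$. So their distance in $Y$ equals their distance in the copy.

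The initial edge and the binary-tree edges of all generations form a tree on $Y$. Its metric dominates $d$. It stretches each closing edge by at most $2k$, and it contains all other edges of the final graph. Hence $c_T(Y)\le2k$.

Finally, let $f$ be a Euclidean embedding that stretches every distance by a factor in $[1,D]$. Suppose that an expanded edge $ab$ of length $s$ has stretch $\sigma$. The image of every leaf of its copy is at distance at least $(\sigma-D/k)s$ from $f(a)$. By Lemma~\ref{lma:fork} applied to $f/\varepsilon$, some edge of the copy has squared stretch at least
\[
\max\{0,\sigma-D/k\}^2+\frac{J-1}8\ge\sigma^2-\frac{2D^2}k+\frac{J-1}8 .
\]
After $k$ generations this gives $D^2\ge k(J-1)/8-2D^2$. \hfill$\square$

\subsection{Discussion}
A random projection~\cite{jl} reduces the Euclidean dimension in Theorem~\ref{thm:main} to $O(\log N)$ at a constant cost. The theorem says nothing about smaller dimensions, where hyperbolic spaces can be far better. For example, a star with $N$ leaves needs distortion $\Omega(\sqrt N)$ in the Euclidean plane. Our results thus show that a large distortion gain from curvature must come from a constraint on the dimension.

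\section{Computing Hyperbolic Embeddings}\label{sec:hard}
\subsection{The Semidefinite Algorithm}
Algorithm~\ref{alg} runs the SDP of Linial, London and Rabinovich~\cite{llr} and reads its output as a subset of the Poincar\'e ball.

\begin{algorithm2e}
\caption{Poincar\'e embedding by Euclidean SDP}\label{alg}
\DontPrintSemicolon
\SetKwInput{Input}{Input}
\Input{A rational metric $d$ on $X$.}
Minimize $t$ over $K\succeq0$ subject to $d(x,y)^2\le K_{xx}+K_{yy}-2K_{xy}\le t\,d(x,y)^2$, to within a constant factor.\;
Factor $K$ approximately into rational vectors.\;
Scale the vectors to have norm at most $1/2$, and return them as points of $\mathbb B^N$.\;
\end{algorithm2e}

The last step costs a factor of at most $4/3$, so Theorem~\ref{thm:main} gives the following guarantee.

\begin{corollary}\label{cor:alg}
Algorithm~\ref{alg} runs in polynomial time and returns a hyperbolic embedding with distortion $O(c_H+\sqrt{c_H\log\log N})$. It is a constant-factor approximation whenever $c_H\ge\log\log N$.
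\end{corollary}

\subsection{Optimality of the Guarantee}
\begin{theorem}\label{thm:hard}
There is an absolute constant $\beta>0$ with the following property. Let $k=k(N)$ be an even integer, computable in time polynomial in $N$, with $2\le k\le\log\log N$. A polynomial-time reduction maps each 3-CNF formula to an $N$-point metric space such that:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, the space embeds in $\mathbb B^2$ with distortion at most $50k$;
\item[(b)] otherwise, $c_H\ge\beta\min\{k^2,\sqrt{k\log\log N}\}$.
\end{enumerate}
\end{theorem}

\textbf{Proof.} We use the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lma:sat}
Given a 3-CNF formula and an even $k\ge2$, one can construct, in time polynomial in $k$ and the formula size, a metric space $X$ with all nonzero distances at least one such that the following holds. If the formula is satisfiable, $X$ embeds in a tree with distortion at most $49k$. If $X$ embeds in a tree with distortion at most $k^2/100$, the formula is satisfiable.
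\end{lemma}

Let $N$ be a sufficiently large fixed polynomial in the formula size. Take $X$ from Lemma~\ref{lma:sat}, and put $E=C_0\log|X|$ and $J=\lfloor\frac12\log\log N\rfloor$. Scale $Y=Y_{k,J}$ to have diameter at most $1/(2Ek^2)$. Glue $X$ and $Y$ at one point, and attach a path there to bring the number of points to $N$. Distances between different parts are measured through the common point.

If the formula is satisfiable, each part has a noncontracting embedding in a tree with expansion at most $49k$. Gluing these trees and applying Lemma~\ref{lma:sarkar} gives (a).

For (b), suppose that a hyperbolic embedding satisfies $\lambda d(x,y)\le|xy|\le D\lambda d(x,y)$ with $D<\min\{k^2/200,\,c_2(Y)/2\}$. By~\eqref{eq:local}, the image of $Y$ has diameter greater than one. Hence $D\lambda>2Ek^2$, and so $\lambda>2E$. Distinct points of $X$ are therefore at hyperbolic distance at least $2E$. Lemma~\ref{lma:gromov} then embeds $X$ in a tree with distortion at most $2D<k^2/100$, so the formula is satisfiable. The bound on $c_2(Y)$ in Theorem~\ref{thm:sharp} completes the proof. \hfill$\square$

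\begin{corollary}\label{cor:hard}
Assume $\mathrm P\ne\mathrm{NP}$, and let $c=c(N)$ be polynomial-time computable with $(\log\log N)^{1/3}\le c\le\log\log N$. For an absolute constant $\beta'>0$, no polynomial-time algorithm finds a hyperbolic embedding with distortion at most $\beta'\sqrt{c\log\log N}$ for all metrics with $c_H\le c$. Moreover, $c_H$ cannot be approximated in polynomial time within a factor $o((\log\log N)^{1/3})$.
\end{corollary}

\textbf{Proof.} Apply Theorem~\ref{thm:hard} with $k=2\lfloor c/100\rfloor$ and $N$ large. Then $50k\le c$, and the bound in (b) is $\Omega(\sqrt{c\log\log N})$. Estimating the distortion of the returned coordinates would therefore decide satisfiability. For the second claim take $c=\lceil(\log\log N)^{1/3}\rceil$. \hfill$\square$

\section{Variants of the Embedding Problem}\label{sec:variants}
\subsection{Product Spaces and Bounded Regions}
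Mixed-curvature representations~\cite{gu} use products of Euclidean, spherical and hyperbolic factors, in which squared distances add.

\begin{theorem}\label{thm:product}
Any $N$ points in such a product have $c_2=O(\sqrt{\log\log N})$, whatever the number, dimensions and curvatures of the factors. A hyperbolic ball of radius $R$ and any dimension embeds in a Hilbert space with distortion $O(\sqrt{\log(2+R)})$.
\end{theorem}

\textbf{Proof.} Apply Theorem~\ref{thm:main} with $c_H=1$ to the projection on each hyperbolic factor. On spherical factors use the chordal embedding, which has distortion at most $\pi/2$. Scale all maps to be noncontracting and take their direct sum. For the ball, \eqref{eq:short} and Lemma~\ref{lma:middle} apply with $k=1$, since they do not use finiteness. Take the direct sum of $U_0$ and the maps $U_L$ with $1\le L\le R$, and estimate as in the proof of Theorem~\ref{thm:main}. \hfill$\square$

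The map for the ball does not depend on the data. For comparison, the logarithmic map at the center, as used in~\cite{pan}, has distortion $\sinh(R)/R$. That map sends hyperplanes through the center to hyperplanes, a property we do not claim for ours.

\subsection{Incomplete and Noisy Measurements}
In hyperbolic distance geometry~\cite{hdm}, positive measurements are given on only some pairs, and they need not satisfy the triangle inequality. The distortion of a map is defined as before, using the measured pairs only.

\begin{theorem}\label{thm:partial}
For such inputs on $N$ points, Algorithm~\ref{alg}, with constraints on the measured pairs only, approximates the least hyperbolic distortion within $O(\sqrt{\log\log N})$. For an absolute constant $\beta''>0$, approximation within $\beta''\sqrt{\log\log N}$ is NP-hard.
\end{theorem}

\textbf{Proof.} For the upper bound, compose a nearly optimal hyperbolic embedding with the map of Theorem~\ref{thm:product}. This gives a feasible solution of the SDP.

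For hardness, repeat the proof of Theorem~\ref{thm:hard} with an even $k=\Theta(\sqrt J)$ and a different $Y$. Let $Y$ be the vertex set of the tree $B$ in Lemma~\ref{lma:fork}. Give each edge the measurement $1/k$, and give each pair of equal depth its distance in $B$. The tree $B$ itself realizes these measurements with distortion $k$. By Lemma~\ref{lma:fork}, every Euclidean embedding has distortion at least $k\sqrt{(J-1)/8}$.

Scale these measurements so that their sum is at most $1/(2Ek^2)$, and measure no pairs between different parts. A satisfiable formula again gives distortion at most $50k$. For an unsatisfiable formula the same argument gives distortion $\Omega(\min\{k^2,k\sqrt J\})$. The ratio is $\Omega(\sqrt{\log\log N})$. \hfill$\square$

\section{Conclusion}
We showed that hyperbolic distortion $c$ implies Euclidean distortion $O(c+\sqrt{c\log\log N})$, and that this is sharp. Unless $\mathrm P=\mathrm{NP}$, the same expression is the best polynomial-time guarantee for hyperbolic embedding once $c\ge(\log\log N)^{1/3}$. Our computational bounds for metric inputs do not meet below that value, and our hardness results do not cover product spaces. For products we also do not know whether the sublinear dependence on $c$ in the second term persists.

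\begin{thebibliography}{99}
\bibitem{nickel} M. Nickel and D. Kiela, ``Poincar\'e embeddings for learning hierarchical representations,'' in \emph{NeurIPS}, 2017.
\bibitem{sala} F. Sala, C. De Sa, A. Gu, and C. R\'e, ``Representation tradeoffs for hyperbolic embeddings,'' in \emph{ICML}, 2018.
\bibitem{sarkar} R. Sarkar, ``Low distortion Delaunay embedding of trees in hyperbolic plane,'' in \emph{Graph Drawing}, 2011.
\bibitem{bourgain} J. Bourgain, ``The metrical interpretation of superreflexivity in Banach spaces,'' \emph{Israel J. Math.}, vol. 56, 1986.
\bibitem{pan} C. Pan, E. Chien, P. Tabaghi, J. Peng, and O. Milenkovic, ``Provably accurate and scalable linear classifiers in hyperbolic spaces,'' arXiv:2203.03730, 2022.
\bibitem{llr} N. Linial, E. London, and Y. Rabinovich, ``The geometry of graphs and some of its algorithmic applications,'' \emph{Combinatorica}, vol. 15, 1995.
\bibitem{hdm} P. Tabaghi and I. Dokmani\'c, ``Hyperbolic distance matrices,'' in \emph{KDD}, 2020.
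\bibitem{matousek} J. Matou\v{s}ek, ``On embedding trees into uniformly convex Banach spaces,'' \emph{Israel J. Math.}, vol. 114, 1999.
\bibitem{lms} N. Linial, A. Magen, and M. Saks, ``Low distortion Euclidean embeddings of trees,'' \emph{Israel J. Math.}, vol. 106, 1998.
\bibitem{npss} A. Naor, Y. Peres, O. Schramm, and S. Sheffield, ``Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces,'' \emph{Duke Math. J.}, vol. 134, 2006.
\bibitem{robertson} G. Robertson, ``Crofton formulae and geodesic distance in hyperbolic spaces,'' \emph{J. Lie Theory}, vol. 8, 1998.
\bibitem{cnr} A. Chang, A. Naor, and K. Ren, ``Random zero sets with local growth guarantees,'' arXiv:2410.21931, 2024.
\bibitem{bis} M. B\u{a}doiu, P. Indyk, and A. Sidiropoulos, ``Approximation algorithms for embedding general metrics into trees,'' in \emph{SODA}, 2007.
\bibitem{chepoi} V. Chepoi, F. F. Dragan, I. Newman, Y. Rabinovich, and Y. Vax\`es, ``Constant approximation algorithms for embedding graph metrics into trees and outerplanar graphs,'' arXiv:1007.0489, 2010.
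\bibitem{ms} J. Matou\v{s}ek and A. Sidiropoulos, ``Inapproximability for metric embeddings into $\mathbb R^d$,'' in \emph{FOCS}, 2008.
\bibitem{tessera} R. Tessera, ``Asymptotic isoperimetry on groups and uniform embeddings into Banach spaces,'' \emph{Comment. Math. Helv.}, vol. 86, 2011.
\bibitem{ls} U. Lang and T. Schlichenmaier, ``Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions,'' \emph{Int. Math. Res. Not.}, 2005.
\bibitem{lnp} J. R. Lee, A. Naor, and Y. Peres, ``Trees and Markov convexity,'' \emph{Geom. Funct. Anal.}, vol. 18, 2009.
\bibitem{nr} I. Newman and Y. Rabinovich, ``A lower bound on the distortion of embedding planar metrics into Euclidean space,'' \emph{Discrete Comput. Geom.}, vol. 29, 2003.
\bibitem{gms} G. Gottlob, Z. Mikl\'os, and T. Schwentick, ``Generalized hypertree decompositions: NP-hardness and tractable variants,'' \emph{J. ACM}, vol. 56, 2009.
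\bibitem{gromov} M. Gromov, ``Hyperbolic groups,'' in \emph{Essays in Group Theory}, Springer, 1987, Sec. 6.1.
\bibitem{schoenberg} I. J. Schoenberg, ``Metric spaces and positive definite functions,'' \emph{Trans. Amer. Math. Soc.}, vol. 44, 1938.
\bibitem{jl} W. B. Johnson and J. Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol. 26, 1984.
\bibitem{gu} A. Gu, F. Sala, B. Gunel, and C. R\'e, ``Learning mixed-curvature representations in product spaces,'' in \emph{ICLR}, 2019.
\end{thebibliography}

\newpage
\onecolumn
\appendix
\section*{Proof of Lemma~\ref{lma:round}}
For $t$ on the heavy path $P$, let $\ell(t)=d_T(o_P,t)$. Put $\eta=2m/\Lambda=1/(100km)$, so that $\eta^2\Lambda\le1$.

\textbf{Rounding in the tree.} Starting from $q_0\equiv L$, define for $i\ge1$
\[
A_i=\{t\in T:\ell(t)\ge q_{i-1}(t)/\Lambda\},\qquad
q_i(t)=\max_{t'\in[o,t]}\Big(d_T(t',t)-2\len([t',t]\cap A_i)\Big).
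\]
Then $0\le q_i(t)\le d_T(o,t)$. Let $\pi_i(t)$ be the ancestor of $t$ at distance $q_i(t)$. One can picture $\pi_i(t)$ as following $t$ down the tree. It stands still while $t$ is outside $A_i$, and catches up at double speed while $t$ is inside. We need four properties.

\emph{(P1) The function $q_i$ is $1$-Lipschitz, and $d_T(\pi_it,\pi_it')\le2\len([t,t']\cap A_i)$.}
By splitting at the lowest common ancestor, we may assume that $t$ is an ancestor of $t'$. Put $u=d_T(t,t')$ and $a=\len([t,t']\cap A_i)$. The definition gives
\[
q_i(t)+u-2a\le q_i(t')\le q_i(t)+u .
\]
So $|q_i(t')-q_i(t)|\le u$. Both rounded points lie on $[o,t']$, and their depths differ by $u-q_i(t')+q_i(t)\in[0,2a]$.

\emph{(P2) We have $q_i\le\eta\,q_{i-1}$.}
Let $t'$ be an ancestor of $t$ at distance $u$. On $[t',t]$ we have $q_{i-1}\le q_{i-1}(t)+u$. Each of the at most $m$ heavy paths meeting this segment contributes length at most $(q_{i-1}(t)+u)/\Lambda$ outside $A_i$. Hence
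\begin{equation}\label{eq:queue}
u-2\len([t',t]\cap A_i)=2\len([t',t]\setminus A_i)-u\le\eta\,(q_{i-1}(t)+u)-u ,
\end{equation}
which is at most $\eta\,q_{i-1}(t)$.

\emph{(P3) If $t\in A_i$, then $q_{i+2}(t)=0$.}
By (P2), $q_{i+1}(t)\le\eta^2\Lambda\,\ell(t)\le\ell(t)$. Consider an ancestor $t'$ at distance $u$. If $u\le\ell(t)/2$, then on $[t',t]$ we have $\ell\ge\ell(t)/2$ and $q_{i+1}\le3\ell(t)/2$. So $[t',t]\subset A_{i+2}$. If $u>\ell(t)/2$, the right side of~\eqref{eq:queue} for the index $i+2$ is at most $3\eta u-u<0$. In both cases $t'$ contributes at most zero to the maximum defining $q_{i+2}(t)$.

\emph{(P4) If the heavy path $P$ meets $[o,t]$ and $u=d_T(o_P,t)<q_{i-1}(t)/(2\Lambda)$, then $q_i(t)\ge u$.}
On $(o_P,t]$ we have $\ell\le u$ and $q_{i-1}\ge q_{i-1}(t)-u>\Lambda u$. So this segment misses $A_i$, and we may take $t'=o_P$ in the maximum.

\textbf{Rounding the data.} For $x\in X$ write $q_i(x)=q_i(gx)$, and put
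\[
\theta_i(x)=\clip\big(2-q_i(x)/E\big),\qquad
p_i(x)=\theta_i(x)\,x+(1-\theta_i(x))\,\psi(\pi_igx),\qquad
p^L=\frac1k\sum_{i=1}^kp_i .
\]
By~\eqref{eq:psi}, $\|\psi(\pi_igx)-x\|_\infty\le q_i(x)+E$. Therefore
\begin{equation}\label{eq:move}
p_i(x)=x\ \text{ if }q_i(x)\le E,\qquad\text{and}\qquad\|p_i(x)-x\|_\infty\le2q_i(x)\ \text{ always}.
\end{equation}
Since $q_i\le\eta L$ for $i\ge1$, this proves (a).

Next we show that, for every $i$,
\begin{equation}\label{eq:crude}
\|p_i(x)-p_i(y)\|_\infty\le5|xy| .
\end{equation}
If $\theta_i(x)=\theta_i(y)=0$, this follows from (P1). Otherwise we may assume that $\theta_i(y)>0$, so that $q_i(y)<2E$. Write
\[
p_i(x)-p_i(y)=\theta_i(x)(x-y)+(1-\theta_i(x))\big(\psi(\pi_igx)-\psi(\pi_igy)\big)+(\theta_i(x)-\theta_i(y))\big(y-\psi(\pi_igy)\big).
\]
By (P1), the first two terms together have norm at most $2|xy|$, and the third has norm at most $(|xy|/E)\cdot3E$. This proves~\eqref{eq:crude}.

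Fix $x\ne y$. Call an index $i\ge1$ \emph{live} if $[gx,gy]$ meets $A_i$ or if $\min\{q_i(x),q_i(y)\}<2E$. If $i$ is not live, then (P1) gives $p_i(x)=p_i(y)$. If $i$ is live, we claim that
\begin{equation}\label{eq:live}
q_j(x),\,q_j(y)\le\max\{E,d(x,y)\}\qquad\text{for all }j\ge i+3 .
\end{equation}
Indeed, if $[gx,gy]$ meets $A_i$, then (P3) and (P1) give $q_{i+2}\le|xy|$ at both points. In the other case (P1) gives $q_i\le2E+|xy|$ at both points. Either way, (P2) gives $q_j\le\eta(2E+|xy|)$. Since $|xy|\le k\,d(x,y)$, this implies~\eqref{eq:live}.

By~\eqref{eq:move} and~\eqref{eq:live}, each map $p_j$ with $j\ge i+3$ moves $x$ and $y$ by at most $2d(x,y)$. So $\|p_j(x)-p_j(y)\|_\infty\le5d(x,y)$. Thus the indices before the first live one contribute nothing, the next three are bounded by~\eqref{eq:crude}, and all later ones are bounded by $5d(x,y)$. Averaging gives (b):
\[
\|p^L(x)-p^L(y)\|_\infty\le\frac{15|xy|}k+5d(x,y)\le20\,d(x,y).
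\]

Finally, suppose that $p^L(x)\ne p^L(y)$. Then some $i\le k$ is live, so $q_{k+3}(x)\le\max\{E,|xy|\}$ by~\eqref{eq:live}. Let $u$ be an entry distance of $x$ with $\max\{E,|xy|\}<u\le L$. Let $j$ be the first index with $q_j(x)<u$, so that $1\le j\le k+3$. Then $u\le q_{j-1}(x)$, and (P4) forces $u\ge q_{j-1}(x)/(2\Lambda)$. The $k+3$ intervals $[q_{j-1}(x)/(2\Lambda),\,q_{j-1}(x)]$ therefore give (c). \hfill$\square$

\section*{Proof of Lemma~\ref{lma:sat}}
We build one long strand for each variable, with all strands sharing their endpoints. In a tree the strands must fold onto a common route. The route chooses a literal in each clause, and each strand checks these choices against its own variable.

\textbf{The construction.} Assume that there are $\nu\ge2$ variables and that every clause has three literals. Repeat the list of clauses $\nu+1$ times to obtain $C_1,\dots,C_r$. We work in $\mathbb R^{4+\nu}$ with the maximum norm, written $\|\cdot\|$ in this proof, and with standard basis $e_0,e_1,e_2,e_3,f_1,\dots,f_\nu$. The $e_0$-coordinate is called the \emph{level}. Put
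\[
W_p=2p\,e_0,\qquad M_{p,j}=(2p-1)e_0+e_j,\qquad Z_{i,p}=W_p+f_i .
\]
For $1\le i\le\nu$, $1\le p\le r$ and $1\le j\le3$, consider the pentagon
\[
Z_{i,p}\to Z_{i,p-1}\to W_{p-1}\to M_{p,j}\to W_p\to Z_{i,p}.
\]
It has length $6$ and stays within distance $2$ of $Z_{i,p}$. For $0\le a\le k$, let $\gamma^a$ be its image under scaling by $a/k$ about $Z_{i,p}$, and let $\bar\gamma^a$ be the same loop reversed. Corresponding points of $\gamma^a$ and $\gamma^{a+1}$ are within distance $2/k$. The \emph{block} $(i,p,j)$ is the closed walk
\[
\bar\gamma^1\gamma^2\bar\gamma^3\gamma^4\cdots\bar\gamma^{k-1}\gamma^k .
\]

Fix a variable $i$. For $b\in\{0,1\}$, the \emph{group} $B_p^b$ is the concatenation of those blocks $(i,p,j)$ for which giving variable $i$ the value $b$ does not falsify the $j$th literal of $C_p$. \emph{Strand} $i$ goes straight from $W_0$ to $Z_{i,0}$. It then traverses the groups in the order
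\[
B_1^1;\quad B_2^1,B_1^0;\quad B_3^1,B_2^0;\quad\dots;\quad B_r^1,B_{r-1}^0;\quad B_r^0,
\]
moving between their base points along the line $f_i+\mathbb Re_0$. Finally it goes straight from $Z_{i,r}$ to $W_r$. Note that $B_{p+1}^1$ precedes $B_p^0$.

Cut every loop into $6k^2$ arcs of equal length, and cut the connecting segments into arcs of length $k^{-2}$. Each strand becomes an abstract path graph. Identify the first vertices of all strands, and likewise the last vertices, to obtain a graph $G$ with unit edges. Let $X$ be its vertex set, and let $\chi(u)\in\mathbb R^{4+\nu}$ be the position of $u$. Define
\[
d(u,v)=\min\big\{d_G(u,v),\ k+k^2\|\chi(u)-\chi(v)\|\big\}.
\]
We have $k^2\|\chi(u)-\chi(v)\|\le d_G(u,v)$. It follows that $d$ is a metric with all nonzero distances at least one, and that
\begin{equation}\label{eq:pos}
k^2\|\chi(u)-\chi(v)\|\le d(u,v).
\end{equation}
The space has $O(\nu rk^3)$ points.

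\textbf{Satisfiable formulas.} Fix a satisfying assignment $(b_i)$ and a true literal $j(p)$ in each $C_p$. On strand $i$, call the block $(i,p,j(p))$ of the group $B_p^{b_i}$ \emph{chosen}. We modify the strand as follows.
\begin{itemize}
\item In a block that is not chosen, replace each $\bar\gamma^a$ by $\bar\gamma^{a+1}$. The block becomes a sequence of out-and-back trips.
\item In a chosen block, replace each $\bar\gamma^a$ by $\bar\gamma^{a-1}$. The block becomes a sequence of out-and-back trips followed by the full pentagon $\gamma^k$.
\end{itemize}
Each vertex moves by at most $2/k$, and each arc still has length at most $k^{-2}$.

Build a tree $T_0$ whose spine is the polygonal path $W_0M_{1,j(1)}W_1\cdots M_{r,j(r)}W_r$. For each $i$ and each $0\le p\le r$, attach at $W_p$ a copy of $[W_p,Z_{i,p}]$. At its far end attach a copy of $[Z_{i,p-2},Z_{i,p+2}]$ by its midpoint. After the modified strand $i$ arrives at $W_p$ along the spine, it climbs to $Z_{i,p}$, makes out-and-back trips based at points $Z_{i,p'}$ with $|p'-p|\le2$, and descends to $W_p$ by the same segment. This includes its initial and final parts, with $p=0$ and $p=r$. Attach a new arc of length at most $6$ for each trip. All modified strands now lift to walks in $T_0$, which defines a map $\omega:X\to T_0$.

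The natural map $T_0\to\mathbb R^{4+\nu}$ is $1$-Lipschitz. Every point of $T_0$ is within $1+4+6=11$ of the spine, and along the spine the level equals arc length. Hence
\[
\|\chi(u)-\chi(v)\|-4/k\ \le\ d_{T_0}(\omega u,\omega v)\ \le\ \|\chi(u)-\chi(v)\|+44+4/k .
\]
Scale $T_0$ by $k^2$, and attach each $u\in X$ to $\omega u$ by a new edge of length $3k$. In the resulting tree, $d_T(u,v)=6k+k^2d_{T_0}(\omega u,\omega v)$ for $u\ne v$. The left inequality gives $d_T\ge d$. Edges of $G$ have tree length at most $7k$, so $d_T\le7k\,d_G$. The right inequality gives $d_T(u,v)\le49k^2+k^2\|\chi(u)-\chi(v)\|$. Together these show that $d_T\le49k\,d$.

\textbf{Recovering an assignment.} Suppose that $X$ lies in a tree $T$ with $d\le d_T\le(k^2/100)\,d$. Let $I$ be the tree path from the common first vertex to the common last vertex. The tree paths of the edges of strand $i$ form a walk that covers $I$. For $t\in I$, let $u_i(t)$ be the initial vertex of the first edge of strand $i$ whose tree path contains $t$. As $t$ advances along $I$, the vertex $u_i(t)$ never moves backward along the strand. Also $d_T(u_i(t),t)\le k^2/100$. Put $\varepsilon=1/40$. By~\eqref{eq:pos}, for all $i,i'$,
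\begin{equation}\label{eq:close}
d_T(t,t')\le k^2/200\ \Longrightarrow\ \|\chi(u_i(t))-\chi(u_{i'}(t'))\|\le\varepsilon .
\end{equation}

Move along $I$ in steps of length at most $k^2/200$. The level of $\chi(u_1(t))$ starts at $0$, ends above $2r-1$, and changes by at most $\varepsilon$ per step. So there are points $t_1,\dots,t_r$, in this order on $I$, such that $\chi(u_1(t_p))$ has level within $\varepsilon$ of $2p-1$.

Fix $i$ and $p$, and let $z=\chi(u_i(t_p))$. By~\eqref{eq:close}, its level is within $2\varepsilon$ of $2p-1$. Its $f_i$-coordinate is at most $\varepsilon$, because that coordinate vanishes on every other strand. The connecting segments have even level or $f_i$-coordinate one, so $z$ lies on a loop. Write $z=Z_{i,p'}+\theta(z'-Z_{i,p'})$ with $z'$ on the corresponding pentagon.

The bound on the $f_i$-coordinate gives $\theta\ge1-\varepsilon$, and it excludes the side $Z_{i,p'}Z_{i,p'-1}$ for $z'$. Thus $\|z-z'\|\le2\varepsilon$, and the level of $z'$ is within $4\varepsilon$ of $2p-1$. This excludes the two sides of even level and forces $p'=p$. So $u_i(t_p)$ lies in a block $(i,p,j)$, and $\|z-M_{p,j}\|\le6\varepsilon$. The three points $M_{p,j}$ are at mutual distance $1>13\varepsilon$. By~\eqref{eq:close}, the index $j=j(p)$ is the same for all strands.

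Let $b_i(p)$ be the superscript of the group containing $u_i(t_p)$. Since $B_{p+1}^1$ precedes $B_p^0$, the equality $b_i(p)=0$ implies $b_i(p+1)=0$. Each of the $\nu$ sequences $b_i(\cdot)$ therefore changes at most once. On one of the $\nu+1$ copies of the clause list they are all constant, and they define an assignment. By the definition of the groups, this assignment does not falsify literal $j(p)$ of any clause $C_p$ in that copy. It therefore satisfies the formula. \hfill$\square$

\end{document}
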